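# The order of the error in logistic regression on Hilbert space-valued variables

Claude

*Autonomous unpublished manuscript*

**Keywords:** Point separation; Functional data analysis; Logistic regression; Consistency; Distribution-free bounds

**Abstract.** We study the maximum-likelihood estimate in the logistic model for Hilbert space-valued variables, fitted on a fixed $k$-dimensional subspace from $n\ge k$ observations. Under point separation, a sufficiently accurate approximate maximizer is used. For every full-rank distribution of the covariate, we prove that the fitted probabilities are consistent only if $k/n\to0$. If, in addition, the true log-odds are bounded by $B$ and the truncation bias is at most $k/n$, the mean squared Hellinger error is of exact order $k/n$, with constants depending on $B$ only. No moment, eigenvalue or small-ball condition is needed. Over all distributions with log-odds bounded by $B$ and no truncation bias, the worst error is of order $(k/n)\min\{B,\log(n/k)\}$, when $k\ge4$ and both $B$ and $n/k$ are large.

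## 1. Introduction

It has been known since Albert and Anderson (1984) that the maximum-likelihood estimate in logistic regression exists and is unique exactly when the two groups of sample points overlap. With $k$ parameters and $n$ observations, overlap is typical until $k$ reaches a positive fraction of $n$. This was proved by Cover (1965) for purely random labels and by Candès and Sur (2020) for Gaussian covariates. When overlap fails, the penalized estimate of Firth (1993) is still finite (Kosmidis and Firth, 2021). However, an estimate that exists need not be accurate. For Gaussian covariates, Sur and Candès (2019) showed that the error does not vanish when $k$ is proportional to $n$.

Most results on accuracy restrict the distribution of the covariates. The classical rate $k/n$ has been established in finite samples under tail, curvature or margin conditions (see, e.g. Ostrovskii and Bach, 2021; Chardon et al., 2024). Without such conditions, Vapnik–Chervonenkis arguments give the rate $(k/n)\log(en/k)$ (see, e.g. Baraud and Chen, 2024, who treat a robust version of the estimate). Chardon et al. (2026) showed that the log-likelihood ratio does contain this logarithm in the worst case. For least squares, distribution-free lower and upper bounds of order $k/n$ are known (Mourtada, 2022; Mourtada et al., 2021), but they rely on the explicit formula for the estimate.

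In Functional Data Analysis the dimension $k=k_n$ is chosen by the statistician, and the existing theory requires moment and eigenvalue conditions (Müller and Stadtmüller, 2005; Dou et al., 2012). Kazakevičiūtė and Olivo (2017) assumed only that the distribution is of full rank. They proved that the probability of separation tends to 0 if $k_n/n\to0$, proposed this condition as the minimal requirement for consistency, and pointed out the lack of a quantitative rule for selecting $k_n$. Later they proved consistency under further conditions, including one on the eigenvalues (Kazakevičiūtė and Olivo, 2018). By Cover's theorem, separation cannot explain why $k_n/n\to0$ should be necessary. To our knowledge, necessity has been known only for special classes of distributions.

This work makes two contributions. The first is a lower bound showing that, for *every* full-rank distribution and every true parameter, the fitted probabilities are consistent only if $k_n/n\to0$. The second is an upper bound that has no logarithm when the true log-odds are bounded. If the truncation bias is also at most $k/n$, the two bounds match, so the distribution of the covariate affects the error by a constant factor only. For bounded log-odds we also obtain a data-driven rule for selecting $k$, the worst-case dependence on the bound, and analogous results for Firth's estimate. Both contributions rest on one inequality for a Gaussian vector whose inverse covariance is built from an auxiliary Poisson sample.

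## 2. Logistic estimate and its error

Let $E$ be a separable Hilbert space, $X$ a random element of $E$ and $Y\in\{-1,1\}$. We assume that, for some $\theta_0\in E$,

$$\mathsf P(Y=1\mid X)=p_{\theta_0}(X),\qquad p_\theta(x)=\sigma(\langle\theta,x\rangle),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$

We call $\eta=\langle\theta_0,X\rangle$ the *true log-odds*. Given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, put $\ell(t)=\log(1+e^{-t})$ and

$$M_n(\theta)=\frac1n\sum_{i=1}^n\ell(Y_i\langle\theta,X_i\rangle),\qquad M(\theta)=\mathsf EM_n(\theta).$$

Let $E_k\subset E$ be a nonrandom subspace of dimension $k$. Throughout, $1\le k\le n$.

The sample is *$k$-separable* if some nonzero $\theta\in E_k$ satisfies $Y_i\langle\theta,X_i\rangle\ge0$ for all $i$. Otherwise $M_n$ has a unique minimizer on $E_k$, the *logistic estimate*. To cover both cases, we call any measurable function $\hat\theta$ of the sample with values in $E_k$ an *estimate*, and define its *deficit* by

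$$\delta=n\Big(M_n(\hat\theta)-\inf_{\theta\in E_k}M_n(\theta)\Big).$$

The logistic estimate has $\delta=0$. On separable samples, $\delta$ can be made as small as we wish.

We measure the error by the squared Hellinger distance at a new observation:

$$R(\theta)=\mathsf E\,H\big(p_\theta(X),p_{\theta_0}(X)\big),\qquad H(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}.$$

A sequence of estimates is *consistent* if $\mathsf ER(\hat\theta)\to0$. Since $H\le|p-q|\le\sqrt{2H}$, this is the same as $\mathsf E|p_{\hat\theta}(X)-p_{\theta_0}(X)|\to0$. The *truncation bias* is

$$A_k=\inf_{\theta\in E_k}M(\theta)-M(\theta_0).$$

It vanishes if $\theta_0\in E_k$, and it is at most $\frac18\inf_{\theta\in E_k}\mathsf E\langle\theta-\theta_0,X\rangle^2$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Remark 1.** If $\theta_0\notin E_k$, the projected data need not follow a logistic model. We therefore always condition on the whole of $X_1,\dots,X_n$ and work in the space $F=E_k+\mathbb R\theta_0$, whose dimension is at most $2k$.

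## 3. Linear functionals at the sample points

Without moment conditions, a linear functional may be enormous at a few points. We measure its size with the bounded function

$$\psi(t)=1-e^{-t^2/2},$$

which lies between $\frac13\min(t^2,1)$ and $\min(t^2,1)$. For a finite measure $\nu$ on $\mathbb R^d$, let

$$\Psi_\nu(\theta)=\int\psi(\langle\theta,x\rangle)\,\nu(\mathrm dx).$$

Fix $\gamma>0$. Let $\xi$ be a Poisson process with intensity $\nu$, and put

$$\Sigma=\Sigma(\xi)=\gamma I+\sum_{x\in\xi}xx^\top,$$

where points are counted with multiplicity. By the formula for the Laplace functional of $\xi$,

$$\mathsf E\,e^{-\theta^\top\Sigma\theta/2}=e^{-\gamma|\theta|^2/2-\Psi_\nu(\theta)}.\tag{1}$$

Given $\xi$, let $\Theta$ have the distribution $N(0,\Sigma^{-1})$.

**Lemma 1.** *For every finite measure $\nu$ on $\mathbb R^d$, every $\gamma>0$ and $0\le t<1$,*

$$\mathsf E\,e^{t\Psi_\nu(\Theta)}\le(1-t)^{-d}.$$

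The right-hand side is the moment generating function of a Gamma variable. The lemma is a smooth counterpart of the Gamma laws for Poisson stopping sets (Zuyev, 1999), and its proof uses thinning in the spirit of Clarkson and Shor (1989). Its first consequence is that a functional which is small at a new point is also small at the sample points, even if it was chosen after seeing them.

**Theorem 1.** *Let $Z_1,\dots,Z_n$ be independent with an arbitrary common distribution $\mu$ on $\mathbb R^d$. Let $U$ be any random vector in $\mathbb R^d$, possibly depending on them, and put*

$$I_{\rm in}=\mathsf E\sum_{i=1}^n\psi(\langle U,Z_i\rangle),\qquad I_{\rm out}=n\,\mathsf E\Psi_\mu(U).$$

*Then*

$$I_{\rm in}\le3\Big(I_{\rm out}+2\sqrt{d\,I_{\rm out}}\Big).$$

The usual uniform bounds contain an additive term of order at least $d$. Theorem 1 has none, so it remains informative when $I_{\rm out}$ is much smaller than $d$. This is what a lower bound requires.

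The second consequence bounds a weighted version of the sum of Shtarkov (1987), which measures how many label sequences a model can fit. Call a twice continuously differentiable function $a:\mathbb R\to\mathbb R$ *regular* if $|a'|\le1$, $|a''|\le1$ and every set $\{t:a(t)\le s\}$ is an interval, possibly empty or unbounded.

**Theorem 2.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary, let $a_1,\dots,a_n$ be regular, and put $q_\theta(y)=\prod_i\sigma\big(y_ia_i(\langle\theta,x_i\rangle)\big)$. Then, for $0<\varepsilon\le1$,*

$$\sum_{y\in\{-1,1\}^n}\ \sup_{\theta\in\mathbb R^d}\ q_\theta(y)\exp\Big(-\varepsilon\sum_{i=1}^n\psi(\langle\theta,x_i\rangle)\Big)\le\Big(\frac{75}\varepsilon\Big)^{3d/2}.$$

This bound depends neither on the points nor on their number.

## 4. Lower bound for the error

We use the assumption of Kazakevičiūtė and Olivo (2017):

**(FR)** The distribution of $X$ is *of full rank*, that is, $\mathsf P(\langle\theta,X\rangle=0)=0$ for every $\theta\ne0$.

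**Theorem 3.** *Suppose that (FR) holds, and let $B\ge0$ satisfy $\mathsf P(|\eta|>B)\le k/(2n)$. Then every estimate with $\mathsf E\delta\le e^{-B}k/16$ satisfies*

$$\mathsf ER(\hat\theta)\ge c\,e^{-3B}\,\frac kn.$$

Unlike a minimax bound, this holds at each distribution and each true parameter.

**Corollary 3.1.** *Suppose that (FR) holds and $k_n\le n$. If estimates $\hat\theta_n\in E_{k_n}$ with $\mathsf E\delta_n=o(n)$ are consistent, then $k_n/n\to0$.*

In particular, the corollary applies to the logistic estimate whenever it exists with probability tending to 1. The log-odds need not be bounded here.

## 5. Upper bound for the error

The next theorem makes no assumption on the distribution of $X$.

**Theorem 4.** *For every estimate and every $B\ge0$,*

$$\mathsf ER(\hat\theta)\le2A_k+\frac{2\,\mathsf E\delta}n+39(B+12)\frac kn+e^{-B}\,\mathsf P(|\eta|>B).$$

Taking $B=\log(n/k)$ recovers the familiar rate $(k/n)\log(en/k)$, and hence the converse of Corollary 3.1 when $A_{k_n}\to0$. For bounded log-odds the logarithm disappears, and Theorems 3 and 4 together give our main result.

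**Corollary 4.1.** *Suppose that (FR) holds, $|\eta|\le B$ almost surely and $A_k\le k/n$. Then every estimate with $\mathsf E\delta\le e^{-B}k/16$ satisfies*

$$c\,e^{-3B}\,\frac kn\le\mathsf ER(\hat\theta)\le C(1+B)\frac kn.$$

The bound on $\eta$ restricts a single linear functional of $X$. In all other directions the tails may be arbitrarily heavy.

The dimension can be selected from the data with a penalty that is linear in $k$.

**Corollary 4.2.** *Suppose that $|\eta|\le B$ almost surely, and let $\lambda\ge20(B+13)$. For $k=1,\dots,n$, let $\hat\theta_k\in E_k$ be an estimate with deficit at most 1. If $\hat k$ minimizes $M_n(\hat\theta_k)+\lambda k/n$, then*

$$\mathsf ER(\hat\theta_{\hat k})\le2\min_{k\le n}\Big(A_k+\frac{\lambda k+1}n\Big).$$

For example, if $A_k=O(k^{-2\alpha})$, this rule has error $O(n^{-2\alpha/(2\alpha+1)})$, without knowledge of $\alpha$.

The dependence on $B$ in Theorem 4 cannot be improved in general.

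**Theorem 5.** *Let $k\ge4$ and $\min\{B,\log(n/k)\}\ge C$. There exist a distribution of $X$ and $\theta_0\in E_k$, with $|\eta|\le B$, such that every estimate with $\delta\le1$ satisfies*

$$\mathsf ER(\hat\theta)\ge c\,\frac kn\min\Big\{B,\log\frac nk\Big\}.$$

**Remark 2.** The distribution in Theorem 5 is discrete, so it is not of full rank. The extra error is caused by point separation: three coefficients diverge, and this shifts a fourth coefficient, which is not itself involved in the separation.

Finally, let $\mathcal I(\theta)$ be the Hessian of $nM_n$ on $E_k$. *Firth's estimate* $\hat\theta_{\rm F}$ is a global minimizer of $nM_n(\theta)-\frac12\log\det\mathcal I(\theta)$ over $E_k$. It exists whenever the projections of $X_1,\dots,X_n$ span $E_k$ (Kosmidis and Firth, 2021), which under (FR) happens almost surely.

**Theorem 6.** *Suppose that (FR) holds and $|\eta|\le B$ almost surely. Then $\mathsf ER(\hat\theta_{\rm F})\ge c\,e^{-7B}k/n$. If also $\theta_0\in E_k$, then $\mathsf ER(\hat\theta_{\rm F})\le C(1+B)k/n$.*

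## 6. Discussion

The requirement $k_n/n\to0$ was first suggested by a bound on the probability of separation. Corollary 3.1 shows that it is necessary for every full-rank distribution, including those for which the estimate continues to exist when $k_n$ is proportional to $n$. With bounded log-odds and small truncation bias, the number of observations per parameter determines the error up to constants. Firth's penalty restores existence but, by Theorem 6, obeys a lower bound of the same order.

The lower bounds concern fitted probabilities. We do not know whether $k_n/n\to0$ is always necessary for the misclassification probability to approach the Bayes risk when $\theta_0\ne0$. Theorem 3 also does not cover strongly regularized estimates, which give up a log-likelihood of order $k$. The constants have not been optimized, so Corollary 4.2 identifies the form of the penalty rather than a value for practical use.

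## Appendix A. Proofs

We write $\eta_i=\langle\theta_0,X_i\rangle$, $p_i=\sigma(\eta_i)$, $\hat p_i=p_{\hat\theta}(X_i)$ and $\bar y_i=(Y_i+1)/2$. The same letters without an index denote vectors in $\mathbb R^n$.

We will use that, for all real $t$ and $v$,

$$\big(\sigma(t+v)-\sigma(t)\big)^2\le\psi(v)\le108\,e^{|t|}\,H\big(\sigma(t+v),\sigma(t)\big).\tag{2}$$

Indeed, the left-hand side is at most $\tanh^2(v/4)\le1-e^{-v^2/16}$. For the second inequality, put $\phi(t)=\arctan e^{t/2}\in(0,\pi/2)$, so that $\sigma=\sin^2\phi$ and

$$H\big(\sigma(t+v),\sigma(t)\big)=1-\cos\big(\phi(t+v)-\phi(t)\big).\tag{3}$$

Since $\phi'(t)=1/(4\cosh(t/2))$, we have $|\phi(t+v)-\phi(t)|\ge\frac14e^{-(|t|+1)/2}\min(|v|,1)$. Now use $1-\cos s\ge4s^2/\pi^2$ for $|s|\le\pi/2$, and $4\pi^2e<108$.

As $\phi$ is increasing, $\phi'\le1/4$ and $|\phi''|\le1/8$, the expression (3) is a regular function of $v$.

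### A.1. Proof of Lemma 1

The density of $\Theta$ is

$$f_\nu(\theta)=(2\pi)^{-d/2}e^{-\gamma|\theta|^2/2}\,\mathsf E\Big[\sqrt{\det\Sigma(\xi)}\prod_{x\in\xi}e^{-\langle\theta,x\rangle^2/2}\Big].$$

Let $\xi_\theta$ be a Poisson process with intensity $e^{-\langle\theta,x\rangle^2/2}\nu(\mathrm dx)$. Its law has density $e^{\Psi_\nu(\theta)}\prod_{x\in\xi}e^{-\langle\theta,x\rangle^2/2}$ with respect to the law of $\xi$. Therefore

$$f_\nu(\theta)=(2\pi)^{-d/2}e^{-\gamma|\theta|^2/2-\Psi_\nu(\theta)}\,\mathsf E\sqrt D,\qquad D=\det\Sigma(\xi_\theta).\tag{4}$$

Let $s=1-t$. Keep each point of $\xi_\theta$ independently with probability $s$, and let $D_s$ be the determinant formed from the points kept. Formula (4), applied to the measure $s\nu$, reads

$$f_{s\nu}(\theta)=(2\pi)^{-d/2}e^{-\gamma|\theta|^2/2-s\Psi_\nu(\theta)}\,\mathsf E\sqrt{D_s}.$$

By the Cauchy–Binet formula, $D_s$ is a polynomial of degree at most $d$, with nonnegative coefficients, in the indicators of the points kept. Hence $D_s\le D$ and $\mathsf E[D_s\mid\xi_\theta]\ge s^dD$. It follows that

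$$\mathsf E\sqrt{D_s}\ge\mathsf E\frac{D_s}{\sqrt D}\ge s^d\,\mathsf E\sqrt D.$$

Thus $f_{s\nu}(\theta)\ge s^de^{t\Psi_\nu(\theta)}f_\nu(\theta)$ for every $\theta$. Integrating over $\theta$ proves the lemma. ∎

### A.2. Proof of Theorem 1

We use Gaussian perturbation, as in the PAC-Bayesian method (see, e.g. Audibert and Catoni, 2011). Fix $L>1$. Construct $\Sigma$ and $\Theta$ from $\nu=Ln\mu$, independently of $Z=(Z_1,\dots,Z_n)$. Put

$$G(\theta)=(\log2)\sum_i\psi(\langle\theta,Z_i\rangle).$$

Given $\Sigma$ and $Z$, each $\langle\Theta,Z_i\rangle$ is symmetric. So $|\langle\theta+\Theta,Z_i\rangle|\ge|\langle\theta,Z_i\rangle|$ with conditional probability at least $1/2$, and $\mathsf E[G(\theta+\Theta)\mid\Sigma,Z]\ge G(\theta)/2$. Shifting the Gaussian integral by $\theta$ and applying Jensen's inequality, we get

$$\mathsf E\big[e^{G(\Theta)}\mid\Sigma,Z\big]=e^{-\theta^\top\Sigma\theta/2}\,\mathsf E\big[e^{G(\theta+\Theta)-\theta^\top\Sigma\Theta}\mid\Sigma,Z\big]\ge e^{-\theta^\top\Sigma\theta/2+G(\theta)/2}.$$

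Average over $\Sigma$ using (1). Since $\theta$ is arbitrary,

$$\sup_\theta e^{G(\theta)/2-\Psi_\nu(\theta)-\gamma|\theta|^2/2}\le\mathsf E\big[e^{G(\Theta)}\mid Z\big].$$

For fixed $\theta$, the inequality $2^\psi\le1+\psi$ gives $\mathsf Ee^{G(\theta)}\le e^{n\Psi_\mu(\theta)}=e^{\Psi_\nu(\theta)/L}$. Hence $\mathsf Ee^{G(\Theta)}\le(1-1/L)^{-d}$ by Lemma 1. Letting $\gamma\downarrow0$, we obtain by monotone convergence

$$\mathsf E\sup_\theta e^{G(\theta)/2-Ln\Psi_\mu(\theta)}\le(1-1/L)^{-d}.$$

Evaluate at $\theta=U$ and use Jensen's inequality again:

$$\frac{\log2}2I_{\rm in}\le LI_{\rm out}+\frac d{L-1}.$$

The infimum of the right-hand side over $L>1$ is $I_{\rm out}+2\sqrt{dI_{\rm out}}$, and $2/\log2<3$. ∎

### A.3. Proof of Theorem 2

Let $\nu$ put mass $\varepsilon$ at each $x_i$. By (1), and by letting $\gamma\downarrow0$ at the end, it suffices to bound $\mathsf ES$ uniformly in $\gamma$, where

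$$S=\sum_y\sup_\theta q_\theta(y)e^{-\theta^\top\Sigma\theta/2}.$$

Fix $\Sigma$ and put

$$\tau_i=x_i^\top\Sigma^{-1}x_i,\qquad J_1=\{i:\tau_i>1\},\qquad J_2=\{i:\tau_i\le1\},\qquad T=\sum_i\min(\tau_i,1).$$

For $j=1,2$, let $q_\theta^{j}$ be the product of the factors of $q_\theta$ with indices in $J_j$. Then $S\le S_1S_2$, where

$$S_1=\sum_{y\in\{-1,1\}^{J_1}}\sup_\theta q^1_\theta(y),\qquad S_2=\sum_{y\in\{-1,1\}^{J_2}}\sup_\theta q^2_\theta(y)e^{-\theta^\top\Sigma\theta/2}.$$

We bound $S_1$ by counting cells (compare Chardon et al., 2026), and $S_2$ by a Gaussian mixture, as in Kakade and Ng (2005).

*The sum $S_1$.* Let $L_i$ be independent with distribution function $\sigma$. Each $\theta$ defines a random pattern, whose $i$th sign is $-1$ exactly when $a_i(\langle\theta,x_i\rangle)\le L_i$. This pattern equals $y$ with probability $q_\theta^1(y)$. So $S_1$ is at most the expected number of patterns that occur as $\theta$ varies.

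By regularity, the pattern is determined by the membership of $\theta$ in $m\le2|J_1|\le2T$ closed half-spaces. Choose one point for each pattern, and enlarge the half-spaces slightly so that no membership changes and no chosen point lies on a boundary. The chosen points then lie in different cells of an arrangement of $m$ hyperplanes. Hence

$$S_1\le\sum_{j\le d}\binom mj\le\binom{m+d}d\le e^d(1+2T/d)^d.$$

*The sum $S_2$.* Put $\Gamma=\sum_{i\in J_2}x_ix_i^\top$. The second derivative of $t\mapsto\log\sigma(y_ia_i(t))$ is at least $-5/4$. So the function $g_y(\theta)=\log q_\theta^2(y)-\theta^\top\Sigma\theta/2$ has Hessian at least $-(\Sigma+2\Gamma)$. Taylor's formula at its maximizer gives

$$\int e^{g_y(\theta)}\,\mathrm d\theta\ge e^{\max g_y}(2\pi)^{d/2}\det(\Sigma+2\Gamma)^{-1/2}.$$

Summed over $y$, the left-hand side equals $(2\pi)^{d/2}(\det\Sigma)^{-1/2}$. Since $\operatorname{tr}(\Sigma^{-1}\Gamma)\le T$, the inequality between the arithmetic and geometric means yields

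$$S_2\le\det(I+2\Sigma^{-1}\Gamma)^{1/2}\le(1+2T/d)^{d/2}.$$

*Averaging over $\Sigma$.* We have

$$\mathsf E[\psi(\langle\Theta,x_i\rangle)\mid\Sigma]=1-(1+\tau_i)^{-1/2}\ge\tfrac14\min(\tau_i,1).$$

Jensen's inequality and Lemma 1 with $t=1/2$ therefore give $\mathsf Ee^{\varepsilon T/8}\le2^d$. Moreover, $1+2T/d\le(24/\varepsilon)e^{\varepsilon T/(12d)}$. Consequently,

$$\mathsf ES\le e^d(24/\varepsilon)^{3d/2}\,\mathsf Ee^{\varepsilon T/8}\le(2e)^d(24/\varepsilon)^{3d/2}\le(75/\varepsilon)^{3d/2}.\qquad∎$$

### A.4. Proofs of Theorem 3 and Corollary 3.1

Let $J=\{i:|\eta_i|\le B\}$ and $w=e^{-B}/4$. Then $p_i(1-p_i)\ge w$ for $i\in J$.

**Lemma 2.** *If an estimate satisfies $\mathsf E\sum_{i\in J}(\hat p_i-p_i)^2\ge\beta k$ with $0<\beta\le1$, then $\mathsf ER(\hat\theta)\ge c\beta^2e^{-B}k/n$.*

*Proof.* Apply Theorem 1 in the space $F$, with $U=\hat\theta-\theta_0$. Let $Z_i$ be the projection of $X_i$ on $F$ if $i\in J$, and $Z_i=0$ otherwise. By (2),

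$$I_{\rm in}\ge\beta k,\qquad I_{\rm out}\le108\,e^Bn\,\mathsf ER(\hat\theta).$$

If $I_{\rm out}\le k$, Theorem 1 with $d\le2k$ gives $\beta k\le12\sqrt{kI_{\rm out}}$. So in every case $I_{\rm out}\ge\beta^2k/144$. ∎

*Proof of Theorem 3.* Let

$$V=\{(\langle\theta,X_i\rangle)_{i\le n}:\theta\in E_k\}\subset\mathbb R^n.$$

By (FR), the projection of $X_i$ on $E_k$ almost surely avoids any given proper subspace of $E_k$. Hence $\dim V=k$ almost surely. Let $Q$ be the orthogonal projection on the vectors of $V$ that vanish outside $J$. It depends only on $X_1,\dots,X_n$, and $\operatorname{tr}Q\ge k-(n-|J|)$. The labels are conditionally independent, so

$$\mathsf E|Q(\bar y-p)|^2=\mathsf E\sum_{i\in J}Q_{ii}\,p_i(1-p_i)\ge w\,\mathsf E\operatorname{tr}Q\ge wk/2.$$

Since $\ell''\le1/4$, adding $v\in V$ to the fitted log-odds decreases $nM_n$ by at least $\langle\bar y-\hat p,v\rangle-|v|^2/8$. The choice $v=4Q(\bar y-\hat p)$ shows that $\delta\ge2|Q(\bar y-\hat p)|^2$. Thus $\mathsf E|Q(\bar y-\hat p)|^2\le wk/8$. By the triangle inequality,

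$$\mathsf E\sum_{i\in J}(\hat p_i-p_i)^2\ge\mathsf E|Q(\hat p-p)|^2\ge\Big(\sqrt{wk/2}-\sqrt{wk/8}\Big)^2=\frac{wk}8.$$

Now apply Lemma 2 with $\beta=w/8$. ∎

*Proof of Corollary 3.1.* Suppose that $k_n\ge\kappa n$ along a subsequence, with $\kappa>0$. Choose $B$ with $\mathsf P(|\eta|>B)\le\kappa/2$. For large $n$ in the subsequence, Theorem 3 applies and gives $\mathsf ER(\hat\theta_n)\ge ce^{-3B}\kappa$. ∎

### A.5. Proofs of Theorem 4 and Corollary 4.2

Put

$$W_k=n\sup_{\theta\in E_k}\Big(R(\theta)-2\big[M_n(\theta)-M_n(\theta_0)\big]\Big).$$

We will show that, for every $B\ge0$,

$$13\log\mathsf Ee^{W_k/13}\le39(B+12)k+ne^{-B}\,\mathsf P(|\eta|>B).\tag{5}$$

For $u\in F$, write

$$v_i=\langle u,X_i\rangle,\qquad H_i=H\big(\sigma(\eta_i+v_i),\sigma(\eta_i)\big),\qquad \Lambda=n\big[M_n(\theta_0)-M_n(\theta_0+u)\big].$$

Let $N$ be the number of indices with $|\eta_i|>B$, and let $\varepsilon=e^{-B}/2000$. By (2),

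$$\varepsilon\sum_i\psi(v_i)\le\frac1{18}\sum_iH_i+\varepsilon N.$$

Since $\dim F\le2k$ and $75\cdot2000<e^{12}$, Theorem 2 shows that, for any regular functions $a_i$,

$$\sum_y\sup_{u\in F}\ \prod_i\sigma\big(y_ia_i(v_i)\big)e^{-H_i/18}\le Ke^{\varepsilon N},\qquad K=e^{3k(B+12)}.\tag{6}$$

We apply (6) to each of

$$U_1=\frac12\sup_{u\in F}\Big(\Lambda+\sum_iH_i\Big),\qquad U_2=\frac19\sup_{u\in F}\Big(nR(\theta_0+u)-2\sum_iH_i\Big).$$

*The variable $U_1$.* We pass from a coding bound to the Hellinger distance in the manner of Barron and Cover (1991) and Grünwald and Mehta (2019). For $y=\pm1$,

$$\sqrt{\sigma(y\eta_i)\,\sigma(y(\eta_i+v_i))}=(1-H_i)\,\sigma\big(y(\eta_i+v_i/2)\big).$$

Indeed, on both sides the values at $y=1$ and $y=-1$ have the same sum and the same ratio. Hence

$$\mathsf E\big[e^{U_1}\mid X_1,\dots,X_n\big]=\sum_y\sup_u\prod_i\sigma\big(y_i(\eta_i+v_i/2)\big)(1-H_i)e^{H_i/2}.$$

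As $(1-H_i)e^{H_i/2}\le e^{-H_i/18}$, inequality (6) with $a_i(v)=\eta_i+v/2$ gives $\mathsf Ee^{U_1}\le K\,\mathsf Ee^{\varepsilon N}$.

*The variable $U_2$.* We use symmetrization with an offset (Liang et al., 2015). Let $H_i'$ be computed from an independent copy of the sample. By Jensen's inequality,

$$\mathsf Ee^{U_2}\le\mathsf E\exp\sup_u\frac19\sum_i\Big(\frac32(H_i'-H_i)-\frac12(H_i'+H_i)\Big).$$

The right-hand side is unchanged if the differences $H_i'-H_i$ are multiplied by independent uniform signs $s_i$. The $i$th summand then becomes $\frac12(3s_i-1)H_i'+\frac12(-3s_i-1)H_i$. By the Cauchy–Schwarz inequality,

$$\mathsf Ee^{U_2}\le\mathsf E\exp\sup_u\frac19\sum_i(3s_i-1)H_i=\mathsf E\sum_{y\in\{-1,1\}^n}\sup_u\prod_i\tfrac12e^{y_iH_i/3-H_i/9}.$$

Since $0\le H_i\le1$,

$$\tfrac12e^{y_iH_i/3}=\sigma(2y_iH_i/3)\cosh(H_i/3)\le\sigma(2y_iH_i/3)\,e^{H_i/18}.$$

By (3), $2H_i/3$ is a regular function of $v_i$. So (6) gives $\mathsf Ee^{U_2}\le K\,\mathsf Ee^{\varepsilon N}$.

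*Conclusion.* We have $W_k\le4U_1+9U_2$. By convexity of the exponential,

$$\mathsf Ee^{W_k/13}\le K\,\mathsf Ee^{\varepsilon N}\le K\exp\big(2\varepsilon n\,\mathsf P(|\eta|>B)\big),$$

which implies (5).

For every fixed $\theta\in E_k$,

$$nR(\hat\theta)\le W_k+2n\big[M_n(\theta)-M_n(\theta_0)\big]+2\delta.$$

Take expectations, bound $\mathsf EW_k$ by (5) and Jensen's inequality, and minimize over $\theta$. This proves Theorem 4. ∎

*Proof of Corollary 4.2.* Put $W=\max_{k\le n}(W_k-2\lambda k)$. By (5), $\mathsf Ee^{W/13}\le\sum_{k\ge1}e^{-3k}<1$, so $\mathsf EW\le0$. For every $k\le n$ and $\theta\in E_k$,

$$nR(\hat\theta_{\hat k})\le W+2\big[nM_n(\hat\theta_{\hat k})+\lambda\hat k-nM_n(\theta_0)\big]\le W+2\big[nM_n(\theta)+1+\lambda k-nM_n(\theta_0)\big].$$

Take expectations and minimize over $\theta$ and $k$. ∎

### A.6. Proof of Theorem 5

Put

$$m=\lfloor k/4\rfloor,\qquad N=\lfloor\min(e^B,n/k)\rfloor,\qquad b=\log N,\qquad \tau=\sqrt{\frac{2m}{bn}}.$$

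Then $\tau b\le1$, and we may assume that $b$ is as large as needed. Choose $m$ mutually orthogonal four-dimensional subspaces of $E_k$, called blocks. In orthonormal coordinates of each block, let $X$ take the values

$$x_j=(1,j,j^2,1),\qquad x_j'=(2,2j,2j^2,0),\qquad j=1,\dots,N,$$

with probability $1/n$ each, and the value $x_*=(0,0,0,\tau)$ with probability $1/(2m)$. The remaining probability, $\frac12-2Nm/n\ge0$, is placed at 0.

Let $\theta_0$ be the sum over the blocks of the vectors $(-b/2,0,0,-b/2)$. The true log-odds equal $-b$ at $x_j$ and $x_j'$, and $-\tau b/2$ at $x_*$. In particular, the label 1 has probability $1/(N+1)$ at $x_j$ and $x_j'$.

Fix a block. Let $\mathcal A$ be the event that, for some $j_0$:

- exactly one sample point lies at $x_{j_0}$, and its label is 1;
- exactly one sample point lies at $x_{j_0}'$;
- apart from the point at $x_{j_0}$, all sample points at any $x_j$ or $x_j'$ have label $-1$.

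Summing over $j_0$ and the indices of the two points, we get

$$\mathsf P(\mathcal A)\ge Nn(n-1)\cdot\frac1{n(N+1)}\cdot\frac N{n(N+1)}\Big(1-\frac4n\Big)^{n-2}\ge e^{-6}.$$

Let $S$ be the sum of the labels of the sample points at $x_*$. Then $|\tau\,\mathsf ES|\le1/4$ and $\operatorname{Var}(\tau S)\le1/b$, so $\mathsf P(|\tau S|>1)\le2/b$. Hence the event $\mathcal A\cap\{|\tau S|\le1\}$ has probability at least $c$. We work on this event.

The parameter of the block consists of a polynomial $f$ of degree at most two and a number $z$. The log-odds are $f(j)+z$ at $x_j$, $2f(j)$ at $x_j'$ and $\tau z$ at $x_*$. Let $D(z)$ be the total loss of the points at $x_*$. This function is convex and $|D'(0)|=|\tau S|/2\le1/2$.

Taking $z=0$ and $f(j)=-t(j-j_0)^2$ with $t\to\infty$ shows that the infimum of the loss of the block is at most $2\log2+D(0)$. On the other hand, $\ell(s)\ge\max(-s,0)$. So for $z<0$ and any $f$, the loss of the block is at least

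$$\ell\big(f(j_0)+z\big)+\ell\big(-2f(j_0)\big)+D(z)\ge|z|+D(0)-|z|/2.$$

The blocks have separate parameters, so $\delta\le1$ implies that the loss of each block is within 1 of its infimum. Therefore $\hat z\ge-2(2\log2+1)>-5$, whereas the true value is $-b/2$.

The fitted log-odds at $x_*$ thus differ from the true ones by at least $\tau b/4$. By (2), this point contributes at least $c\tau^2b^2/(2m)=cb/n$ to $R(\hat\theta)$. Summing over the blocks gives $\mathsf ER(\hat\theta)\ge cmb/n$. ∎

### A.7. Proof of Theorem 6

Write $\hat\theta=\hat\theta_{\rm F}$, and keep $w$ and $V$ from Section A.4.

*Upper bound.* If $\theta_0\in E_k$, then $\mathcal I(\hat\theta)\preceq e^B\mathcal I(\theta_0)$, because $\hat p_i(1-\hat p_i)\le1/4$ and $p_i(1-p_i)\ge w$. Comparing the penalized losses at $\hat\theta$ and $\theta_0$ gives $n[M_n(\hat\theta)-M_n(\theta_0)]\le kB/2$. Hence $nR(\hat\theta)\le W_k+kB$, and (5) applies.

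*Lower bound.* Let $P$, $P_0$ and $P_1$ be the orthogonal projections on the spaces

$$V,\qquad \operatorname{diag}\big(\sqrt{p_i(1-p_i)}\big)V,\qquad \operatorname{diag}\big(\sqrt{\hat p_i(1-\hat p_i)}\big)V,$$

respectively. Let $h^0$ and $h^1$ be the diagonals of $P_0$ and $P_1$. With coordinatewise products, the stationarity equation of Firth (1993) is

$$P\big(\bar y-\hat p+h^1(\tfrac12-\hat p)\big)=0.$$

Consequently,

$$\big|P\big(\bar y-p+h^0(\tfrac12-p)\big)\big|\le2|\hat p-p|+\tfrac12|h^1-h^0|.\tag{7}$$

The vector $h^0(\frac12-p)$ does not depend on the labels. So the square of the left-hand side has expectation at least $wk$.

Let $\Delta$ be the diagonal matrix with entries $\sqrt{\hat p_i(1-\hat p_i)/(p_i(1-p_i))}$. Then $(I-P_1)\Delta P_0=0$ and

$$|1-\Delta_{ii}|\le|1-\Delta_{ii}^2|\le|\hat p_i-p_i|/w.$$

Since $P_0$ and $P_1$ have equal ranks, in the Frobenius norm

$$|h^1-h^0|\le\|P_1-P_0\|=\sqrt2\,\|(I-P_1)(I-\Delta)P_0\|\le\frac{\sqrt2}w|\hat p-p|.$$

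The right-hand side of (7) is therefore at most $(2/w)|\hat p-p|$. It follows that $\mathsf E|\hat p-p|^2\ge w^3k/4$, and Lemma 2 with $\beta=w^3/4$ completes the proof. ∎
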